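\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{thA}{Theorem A}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\RR}{\mathfrak{R}}
\newcommand{\Rimp}{R^{\mathsf{imp}}}
\newcommand{\AND}{\mathsf{AND}}
\newcommand{\app}{\operatorname{app}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ii}[1]{\operatorname{I}\{#1\}}
\newcommand{\vp}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\one}{\mathbf{1}}
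\newcommand{\hel}{\mathsf{H}}

\title{Exact Condition for Attaining the Lower Bound\\ in the Agnostic PAC Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kontorovich and Pinelis determined the least minimax expected excess risk that a class of VC dimension $d$ can have in the agnostic PAC model. For a large sample size $m$, it is asymptotic to $c_\infty\sqrt{d/m}$, where $c_\infty=0.16997\dots$. They attain this value by assuming that the class consists of all labelings of $d$ points. We show that this assumption is necessary, apart from adding constant points and possibly negated copies of points. For every other class, and all $m\ge m_d$, the minimax risk is larger by a factor of at least $1+\eta_d$, where $m_d$ and $\eta_d>0$ depend only on $d$. We also show that this characterization needs the learner to be proper. If $d$ is large and one adds a point labeled by the conjunction of the other $d$ labels, then improper learners still attain $c_\infty\sqrt{d/m}$ asymptotically, while proper ones do not. The proofs use the second variation of the least favorable prior, which is diagonal in the Fourier--Walsh basis, a sharp inequality for integer-valued functions on the discrete cube, and a stability property of majority voting.
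\end{abstract}

\section{Introduction}\label{sec:intro}

In agnostic probably approximately correct (PAC) learning, a classifier built from data is compared with the best member of a given class, and nothing is assumed about the law of the data. Let $\X$ be a finite set, let $\Y:=\{-1,1\}$, and let $\HH\subseteq\Y^\X$ be a \emph{hypothesis class}. A subset of $\X$ is \emph{shattered} if each of its labelings extends to a member of $\HH$. The largest size of a shattered set is the \emph{VC dimension}. We denote it by $d$ and assume that $d\ge1$.

For a distribution $D$ on $\X\times\Y$ and $h\in\Y^\X$, put $\err(h,D):=D\{(x,y):h(x)\ne y\}$. A \emph{learning algorithm} $L$, which may be randomized, receives $m$ independent examples from $D$ and returns some $\hat h\in\Y^\X$. It is \emph{proper} if $\hat h$ always lies in $\HH$. Its \emph{expected excess risk} (EER) is
\[
\RR_m(L,D):=\E\err(\hat h,D)-\min_{h\in\HH}\err(h,D).
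\]
The proper and improper minimax EERs are
\begin{equation}\label{eq:R}
R_m(\HH):=\inf_{L\text{ proper}}\ \sup_D\RR_m(L,D),\qquad
\Rimp_m(\HH):=\inf_{L}\ \sup_D\RR_m(L,D).
\end{equation}

For $m\ge d$, both are of order $\sqrt{d/m}$. The upper bound comes from the line of work \cite{VC,Tal,Hau}; for lower bounds see \cite{DL,Sim,Aud}, and for the history see \cite{AB}. The optimal lower bound is due to Kontorovich and Pinelis \cite{KP}. To state it, let $\varphi$ and $\Phi$ be the standard normal density and distribution function, $\Psi:=1-\Phi$, and $[d]:=\{1,\dots,d\}$.

\begin{thA}[\cite{KP}]
Let $B(m,d):=R_m(\Y^{[d]})$. Every class $\HH$ of VC dimension $d$ satisfies
\begin{equation}\label{eq:KP}
R_m(\HH)\ge B(m,d).
\end{equation}
As $m/d\to\infty$, one has $B(m,d)\sim c_\infty\sqrt{d/m}$, where $c_\infty:=\max_{y>0}y\Psi(y)=0.16997\dots$.
\end{thA}

That paper also expresses $B(m,d)$ through binomial probabilities and shows that majority voting at each point is minimax for $\Y^{[d]}$. Inequality \eqref{eq:KP} is obtained by concentrating $D$ on a shattered set, so it holds for $\Rimp_m(\HH)$ too. Closely related results for a choice between two actions are known in the theory of treatment choice \cite{Sto,HP}.

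Thus \eqref{eq:KP} is exact for one class, and its proof discards everything outside a shattered set. We ask for which classes nothing is lost by doing so.

Other work on the dependence of the risk on the class or on the learner concerns orders of magnitude. Under margin conditions, classes of equal VC dimension can differ by logarithmic factors \cite{MN,ZH}. When the best error in the class is prescribed and small, proper learners can lose a logarithmic factor \cite{HLZ}, and an improper learner of optimal order was recently found in \cite{MQZ}. In problem \eqref{eq:R}, all classes and both kinds of learners give the same order, so these results do not decide when equality holds in \eqref{eq:KP}. We know of no earlier characterization of the equality case.

Section~\ref{sec:results} presents the results, and Section~\ref{sec:proofs} proves them. Appendix~\ref{app:num} contains the numerical estimates, and Appendix~\ref{app:gauss} the passage between samples and Gaussian observations. The following symbols are used in more than one place.

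\begin{center}\small
\begin{tabular}{l|l|l}
symbol & meaning & defined in\\ \hline
$R_m$, $\Rimp_m$ & proper and improper minimax EER & \eqref{eq:R}\\
$B(m,d)$, $c_\infty$ & the lower bound and its constant & Theorem A\\
$\HH_f$ & all labelings of $[d]$, with a point labeled by $f$ added & \eqref{eq:Hf}\\
$z,\rho,r,\lambda$ & constants of the least favorable prior & \eqref{eq:const}\\
$g_k,b_k,e_k,F_k(v)$ & coefficients of the second variation & \eqref{eq:gbe}, \eqref{eq:F}\\
$V_x,M_i,S_i$ & Gaussian vote, posterior mean, sign & start of Section~\ref{sec:proofs}\\
$\BB$, $\GG$ & Gaussian Bayes risk, Gaussian risk & \eqref{eq:BB}, \eqref{eq:GG}
\end{tabular}
\end{center}

\section{Results: statements and discussion}\label{sec:results}

Call a class $\HH$ of VC dimension $d$ a \emph{cube} if it has a shattered set $\{x_1,\dots,x_d\}$ with the following property: for each $x\in\X$, the function $h\mapsto h(x)$ on $\HH$ is constant, or equals $h\mapsto h(x_i)$ or $h\mapsto-h(x_i)$ for some $i$. Our main result is

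\begin{theorem}\label{th:main}
For each $d\ge1$ there are $\eta_d>0$ and $m_d$ such that the following holds for all $\X$ and all $\HH\subseteq\Y^\X$ of VC dimension $d$.
\begin{enumerate}
\item[(i)] If $\HH$ is a cube, then $R_m(\HH)=B(m,d)$ for all $m$.
\item[(ii)] If $\HH$ is not a cube, then $R_m(\HH)\ge(1+\eta_d)B(m,d)$ for all $m\ge m_d$.
\end{enumerate}
In particular, $\liminf_{m\to\infty}\sqrt m\,R_m(\HH)=c_\infty\sqrt d$ if and only if $\HH$ is a cube.
\end{theorem}

\begin{remark}
The gap cannot be independent of $d$. Consider the product of $\Y^{[d-1]}$ with a class made of three labelings of two further points. It has VC dimension $d$ and is not a cube. Learning the two factors separately gives $R_m\le B(m,d-1)+C/\sqrt m$ with a universal $C$. Hence $\eta_d=O(d^{-1/2})$.
\end{remark}

For classes with more than $2^d$ members, the gap has a simple cause, and it does not depend on properness.

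\begin{proposition}\label{prop:large}
If $\HH$ has VC dimension $d$ and $|\HH|>2^d$, then $\liminf_m\sqrt m\,\Rimp_m(\HH)>c_\infty\sqrt d$.
\end{proposition}

The difficulty lies with the classes of size exactly $2^d$. There, the label of every point is a function of the labels on a shattered set. For $f\colon\Y^d\to\Y$, define a class on $\{0,1,\dots,d\}$ by
\begin{equation}\label{eq:Hf}
\HH_f:=\{(f(s),s_1,\dots,s_d):s\in\Y^d\}.
\end{equation}
Its VC dimension is $d$. Moving a small mass to the point $0$ creates a new place to err, but it takes mass from the other points and supplies information about their labels. These effects are of the same order, and they cancel exactly when $f(s)=\pm s_i$. Theorem~\ref{th:main} says that a proper learner loses for every other nonconstant $f$. An improper learner need not lose. Let $\AND(s):=1$ if $s=\one:=(1,\dots,1)$, and $\AND(s):=-1$ otherwise.

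\begin{theorem}\label{th:imp}
There is $d_0$ such that, for every $d\ge d_0$,
\[
\lim_{m\to\infty}\sqrt m\,\Rimp_m(\HH_\AND)=c_\infty\sqrt d<\liminf_{m\to\infty}\sqrt m\,R_m(\HH_\AND).
\]
On the other hand, if $f(s)=s_1\cdots s_d$ and $d\ge6$, then $\liminf_m\sqrt m\,\Rimp_m(\HH_f)>c_\infty\sqrt d$.
\end{theorem}

So properness cannot be dropped from Theorem~\ref{th:main}. For improper learners and large $d$, the family of classes with constant $c_\infty\sqrt d$ lies strictly between the cubes and the classes of size $2^d$. We do not have an exact description of that family, and we do not compute $\eta_d$, $m_d$ or $d_0$.

We now state the two results behind Theorem~\ref{th:main}. Let $z$ be the unique maximizer of $y\Psi(y)$ over $y>0$, let $Z$ be standard normal, and put
\begin{equation}\label{eq:const}
\rho:=1-2\Psi(z),\qquad r:=\E\tanh^2(z^2+zZ),\qquad \lambda:=z^2(1-r)/r.
\end{equation}
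Then $z\approx0.75179$, $\rho\approx0.54782$, $r\approx0.38201$ and $\lambda\approx0.914$. Since $\Psi(z)=z\varphi(z)$,
\begin{equation}\label{eq:ident}
1-\rho=2z\varphi(z),\qquad c_\infty=z^2\varphi(z)=z(1-\rho)/2.
\end{equation}
For $k\ge1$ and $n:=k-1$, let
\begin{gather*}
\rho_k:=1+\rho+\dots+\rho^{n},\qquad \gamma_k:=(\rho/r)^n-1+z^2-n\lambda,\\
j_k:=1-(\rho^2/r)^n+2n\rho^{n-1}(\rho+\lambda\rho-1)+nr^{n-1}z^2(1-\lambda),
\end{gather*}
and
\begin{equation}\label{eq:gbe}
g_k:=\frac{\rho_k^2}{kr^n},\qquad b_k:=\frac{2\rho_k\gamma_k+k(2-z^2-2\rho^n)}{z^2},\qquad e_k:=\frac{kj_k}{z^4}.
\end{equation}
Write $f(s)=\sum_{A\subseteq[d]}\hat f(A)s_A$, where $s_A:=\prod_{i\in A}s_i$. For $v>0$, put
\begin{equation}\label{eq:F}
F_k(v):=(1+v)g_k-vb_k-\frac{v^2}{1+v}\,e_k,\qquad
\Sigma_v(f):=\sum_{A\ne\emptyset}F_{|A|}(v)\hat f(A)^2.
\end{equation}

\begin{proposition}\label{prop:var}
If $\Sigma_v(f)>1$ for some $v>0$, then $\liminf_m\sqrt m\,R_m(\HH_f)>c_\infty\sqrt d$.
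\end{proposition}

Here $v$ is the prior variance of the rescaled bias at the point $0$. We have $g_1=b_1=1$ and $e_1=0$, so $\Sigma_v(\pm s_i)=1$ for all $v$. This is the exact cancellation mentioned above. The criterion turns out to miss no case.

\begin{proposition}\label{prop:bool}
If $f\colon\Y^d\to\Y$ is not constant and not of the form $\pm s_i$, then either $\Sigma_1(f)>1$, or $\Sigma_v(f)\to\infty$ as $v\to\infty$.
\end{proposition}

\section{Proofs}\label{sec:proofs}

We prove Propositions~\ref{prop:large}, \ref{prop:var} and \ref{prop:bool}, then Theorem~\ref{th:main}, and then Theorem~\ref{th:imp}.

Restricting a class to a subset of $\X$ cannot increase $R_m$ or $\Rimp_m$. We therefore work mostly on $\X=\{0,\dots,d\}$. Given a random vector $\theta=(\theta_0,\dots,\theta_d)$, let $V_x:=\theta_x+Z_x$, where the $Z_x$ are standard normal and independent of each other and of $\theta$. Put
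\[
M_x:=\tanh(zV_x),\qquad S_x:=\sgn V_x,
\]
with $\sgn0:=1$, and let $M:=(M_1,\dots,M_d)$, $S:=(S_1,\dots,S_d)$. If $\theta_i=z\si_i$ for a fair random sign $\si_i$, then $M_i=\E(\si_i\mid V_i)$, and
\begin{equation}\label{eq:mom}
\begin{gathered}
\E M_i^2=r,\qquad \E M_iS_i=\E|M_i|=\rho,\qquad \E M_iV_i=z,\\
\E V_i^2=1+z^2,\qquad \E V_iS_i=2\varphi(z)+z\rho.
\end{gathered}
\end{equation}

The next lemma is a standard use of the Gaussian limit experiment; cf.\ \cite{vdV,HP}. It is proved in Appendix~\ref{app:gauss}.

\begin{lemma}\label{lem:lower}
Let $\HH\subseteq\Y^{\{0,\dots,d\}}$, let $t>0$, and let $\theta$ take finitely many values. Put $u(h):=t\theta_0h(0)+\sum_{i=1}^d\theta_ih(i)$ and
\begin{equation}\label{eq:BB}
\BB:=\E\max_{h\in\HH}u(h)-\E\max_{h\in\HH}\E(u(h)\mid V).
\end{equation}
If $\BB>c_\infty(2d+t^2)$, then $\liminf_m\sqrt m\,R_m(\HH)>c_\infty\sqrt d$. The same holds for $\Rimp_m$ if the second maximum in \eqref{eq:BB} is taken over all labelings; we then write $\BB^{\mathsf{imp}}$.
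\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:large}]
Identify a shattered set with $[d]$. Two hypotheses have the same restriction $s^*$ to $[d]$ and differ at another point, which we call $0$. Restrict $\HH$ to these $d+1$ points. Take independent fair signs $\si_0,\dots,\si_d$, write $\si=(\si_1,\dots,\si_d)$, and let
\[
\theta_i=z\si_i\quad(i\in[d]),\qquad \theta_0=\sqrt t\,\si_0\ii{\si=s^*},\qquad t\downarrow0.
\]
The first term in \eqref{eq:BB} is $dz+2^{-d}t^{3/2}$.

Let $\P_0$ be the law under which $V_0$ is replaced by $Z_0$. Put $\Pi:=\P_0(\si=s^*\mid V)$ and $T:=e^{-t/2}\cosh(\sqrt t\,V_0)-1$. Under $\P_0$, the variable $T$ is independent of $V_1,\dots,V_d$, has mean $0$, and has variance $\cosh t-1=O(t^2)$. By Bayes' formula,
\[
\E|\E(\si_i\mid V)|=\E_0|M_i+s_i^*\Pi T|\le\rho+2\E_0|T|\ii{|M_i|\le|T|}=\rho+O(t^2).
\]
Here we used $|a+y|\le|a|+y\sgn a+2|y|\ii{|a|\le|y|}$ and $\P_0(|M_i|\le y)=O(y)$. Similarly,
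\[
t\,\E|\E(\theta_0\mid V)|=t^{3/2}e^{-t/2}\,\E_0\Pi|\sinh(\sqrt t\,V_0)|=O(t^2).
\]
By \eqref{eq:ident}, $\BB^{\mathsf{imp}}\ge2dc_\infty+2^{-d}t^{3/2}-O(t^2)$. So Lemma~\ref{lem:lower} applies for small $t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
Identify functions on $\Y^d$ with multilinear polynomials, and let $\partial_i$ denote the partial derivative. Let $\xi\not\equiv0$ be a random variable with finitely many values, and let $a\colon\Y^d\to\mathbb R$ have $\hat a(\emptyset)=0$. Both will be chosen at the end. For small $t>0$, define the prior by
\begin{equation}\label{eq:prior}
\P(\si=s\mid\xi)=2^{-d}\big(1+t\xi a(s)\big),\qquad \theta_0=\xi,\qquad \theta_i=z\si_i-t\xi\,\partial_if(\si).
\end{equation}
Indexing $\HH_f$ by $s\in\Y^d$, we have $u(s)=\sum_{i=1}^d\theta_is_i+t\xi f(s)$. Let $\E_0$ refer to the law of $(\xi,\si,V)$ at $t=0$, and put
\[
\bar\xi:=\E(\xi\mid V_0),\qquad v_1:=\E\xi^2,\qquad v_2:=\E\bar\xi^2>0.
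\]
These do not depend on $t$. In this proof, constants may depend on $d$, $f$, $a$ and the law of $\xi$. Since $\max_su(s)\ge u(\si)$,
\begin{equation}\label{eq:split}
\BB\ge I_1-I_2,\qquad I_1:=\E[u(\si)-u(S)],\qquad I_2:=\E\max_s\E[u(s)-u(S)\mid V].
\end{equation}

\emph{Step 1: the risk of majority voting.} Put $\epsilon:=t\xi$. The function $y\Psi(y)$ has first derivative $0$ and second derivative $-(2-z^2)\varphi(z)$ at $z$. Hence
\[
\E[\theta_i(\si_i-S_i)\mid\xi,\si]=2|\theta_i|\Psi(|\theta_i|)=2c_\infty-(2-z^2)\varphi(z)\epsilon^2(\partial_if(\si))^2+O(t^3).
\]
Given $(\xi,\si)$, the $S_i$ are independent with means $\rho\si_i-2\varphi(z)\epsilon\,\partial_if(\si)+O(t^2)$. So
\[
\E[f(\si)-f(S)\mid\xi,\si]=f(\si)-f(\rho\si)+2\varphi(z)\epsilon\sum_i\partial_if(\si)\,(\partial_if)(\rho\si)+O(t^2).
\]
Averaging with the weights in \eqref{eq:prior}, and writing $k=|A|$, we obtain
\begin{equation}\label{eq:I1}
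I_1=2dc_\infty+t^2v_1\sum_{A\ne\emptyset}\Big[(1-\rho^k)\hat a(A)\hat f(A)-k\varphi(z)(2-z^2-2\rho^{k-1})\hat f(A)^2\Big]+O(t^3).
\end{equation}

\emph{Step 2: the gain of the Bayes rule over majority voting.} The density of $(\xi,\si,V)$ with respect to its law at $t=0$ is
\[
L_t=(1+\epsilon a(\si))\exp\Big\{-\epsilon\sum_j\partial_jf(\si)(V_j-z\si_j)-\frac{\epsilon^2}2\sum_j(\partial_jf(\si))^2\Big\}.
\]
Thus $I_2=\E_0\max_s[U(s)-U(S)]$, where $U(s):=\E_0(L_tu(s)\mid V)$. Let $l:=\ln(1/t)$. Because $u$ is bounded, the event $\max_j|V_j|>l$ contributes $o(t^2)$. Outside this event,
\[
U(s)=z\sum_is_iM_i+t\bar\xi\Big(\sum_is_iK_i+f(s)\Big)+O(t^2l^2),
\]
where
\[
K_i:=\E_0\Big[z\si_i\Big(a(\si)-\sum_j\partial_jf(\si)(V_j-z\si_j)\Big)-\partial_if(\si)\Bigm|V\Big].
\]
There, $K_i$ and its derivative in $V_i$ are $O(l)$. So a maximizer of $U$ can differ from $S$ only at indices with $|V_i|\le Ctl$, and the gain is $O(tl)$. The event that there are two or more such indices contributes $O(t^3l^3)$. If $i$ is the only one, which has probability $O(tl)$, then the gain is
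\[
2\big(-z^2|V_i|-tS_i\bar\xi\Lambda_i\big)^++O(t^2l^2),\qquad \Lambda_i:=K_i|_{V_i=0}+\partial_if(S).
\]
At $t=0$, the variables $V_i$, $\bar\xi$ and $\Lambda_i$ are independent. The density of $V_i$ on $[-Ctl,Ctl]$ is $\varphi(z)+o(1)$, and $\int_{\mathbb R}2(-z^2|y|-c\sgn y)^+dy=c^2/z^2$ for real $c$. Therefore
\begin{equation}\label{eq:I2}
I_2\le t^2v_2\,\frac{\varphi(z)}{z^2}\sum_i\E_0\Lambda_i^2+o(t^2).
\end{equation}

\emph{Step 3: diagonalization.} At $t=0$ and given $V$, the $\si_j$ are independent with means $M_j$. Also, $M_i=0$ when $V_i=0$. It follows that
\[
\Lambda_i=z\,\partial_ia(M)-(1-z^2)\partial_if(M)-z\sum_{j\ne i}(V_j-zM_j)\,\partial_i\partial_jf(M)+\partial_if(S).
\]
Write $z(V_j-zM_j)=\lambda M_j+W_j$. By \eqref{eq:mom} and \eqref{eq:ident},
\begin{equation}\label{eq:W}
\E_0W_jM_j=0,\qquad \E_0W_j^2=z^2(1-\lambda),\qquad \E_0W_jS_j=1-\rho-\lambda\rho.
\end{equation}
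For $A\ni i$, let $A':=A\setminus\{i\}$, $k=|A|$ and $n=k-1$. Then
\begin{gather*}
\Lambda_i=\sum_{A\ni i}\Big[\big(z\hat a(A)+\gamma_k\hat f(A)\big)M_{A'}+\hat f(A)\,\Xi_{A'}\Big],\\
\Xi_{A'}:=S_{A'}-(\rho/r)^nM_{A'}-\sum_{j\in A'}W_jM_{A'\setminus\{j\}}.
\end{gather*}
The summand indexed by $A$ depends only on $(V_j)_{j\in A'}$ and is odd in each of these independent symmetric variables. So different summands are orthogonal. By \eqref{eq:mom} and \eqref{eq:W},
\[
\E_0M_{A'}^2=r^n,\qquad \E_0M_{A'}\Xi_{A'}=0,\qquad \E_0\Xi_{A'}^2=j_k.
\]

\emph{Step 4: choice of the prior.} Define $a$ by $z\hat a(A)+\gamma_k\hat f(A)=x_k\hat f(A)$ for $A\ne\emptyset$, where $x_k:=v_1z^2\rho_k/(v_2kr^n)$. By \eqref{eq:ident}, $1-\rho^k=2z\varphi(z)\rho_k$. Substitute \eqref{eq:I1} and \eqref{eq:I2} into \eqref{eq:split}. The resulting coefficient of $t^2\hat f(A)^2$ is
\begin{multline*}
\varphi(z)\Big\{v_1\big[2\rho_k(x_k-\gamma_k)-k(2-z^2-2\rho^n)\big]-\frac{v_2k}{z^2}\big(x_k^2r^n+j_k\big)\Big\}\\
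=c_\infty\Big(\frac{v_1^2}{v_2}\,g_k-v_1b_k-v_2e_k\Big).
\end{multline*}
Hence Lemma~\ref{lem:lower} applies for small $t$, provided that
\begin{equation}\label{eq:crit}
\sum_{A\ne\emptyset}\Big(\frac{v_1^2}{v_2}\,g_{|A|}-v_1b_{|A|}-v_2e_{|A|}\Big)\hat f(A)^2>1.
\end{equation}

Finally, let $\xi$ run through finitely valued variables that converge pointwise to an $N(0,v)$ variable and do not exceed it in modulus. Then $v_1\to v$. Moreover,
\[
v_2=\int\frac{(\E\xi\varphi(y-\xi))^2}{\E\varphi(y-\xi)}\,dy\to\frac{v^2}{1+v}
\]
by generalized dominated convergence: the integrand is at most $\E\xi^2\varphi(y-\xi)$, whose integral is $v_1$. So the left side of \eqref{eq:crit} tends to $\Sigma_v(f)>1$, and \eqref{eq:crit} holds for some finitely valued $\xi$.
\end{proof}

For Proposition~\ref{prop:bool} we need to know that a function with small support has enough Fourier weight at high levels. The following inequality is an equality for indicators of subcubes. Its proof follows the usual induction for the edge-isoperimetric inequality; see \cite{OD} for background.

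\begin{lemma}\label{lem:iso}
Let $h\colon\Y^d\to\mathbb Z$ be nonzero on a fraction $\mu$ of $\Y^d$, and let $\kappa:=\log_2(4/3)$. Then
\[
\NN(h):=\sum_{A\subseteq[d]}2^{|A|}\hat h(A)^2\ge\mu^\kappa.
\]
\end{lemma}

\begin{proof}
The case $d=0$ is clear. Let $h_\pm$ be the restrictions of $h$ to $s_d=\pm1$. By symmetry, their supports may be assumed to have densities $\mu(1\pm y)$ with $y\in[0,1]$. The integer-valued function $h_+-h_-$ then has support of density at least $2\mu y$. By the parallelogram law and induction,
\begin{align*}
\NN(h)&=\tfrac14\NN(h_++h_-)+\tfrac12\NN(h_+-h_-)
=\tfrac12\NN(h_+)+\tfrac12\NN(h_-)+\tfrac14\NN(h_+-h_-)\\
&\ge\mu^\kappa\big[\tfrac12(1+y)^\kappa+\tfrac12(1-y)^\kappa+\tfrac14(2y)^\kappa\big].
\end{align*}
The bracket is concave in $y$ and equals $1$ at $y=0$ and at $y=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bool}]
Let $h$ be the indicator of a least frequent value of $f$, and let $\mu\in(0,\frac12]$ be its mean. Then $\hat f(A)^2=4\hat h(A)^2$ for $A\ne\emptyset$. By Lemma~\ref{lem:iso} and Parseval's identity, for $0\le c_1\le c_2$,
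\begin{equation}\label{eq:lin}
\sum_{A\ne\emptyset}(c_12^{|A|}-c_2)\hat f(A)^2\ge4(c_1\mu^\kappa-c_2\mu).
\end{equation}
The right side is concave in $\mu$. Lemma~\ref{lem:num} in Appendix~\ref{app:num} gives, for all $k\ge1$,
\begin{equation}\label{eq:three}
F_k(1)\ge2^k-1,\qquad F_k(1)\ge1.6\cdot2^k-3,\qquad g_k-b_k-e_k\ge\tfrac13(2^k-9),
\end{equation}
and the first inequality is strict for $k\ge2$. We use these bounds on three ranges of $\mu$.

Suppose that $\frac1{16}\le\mu\le\frac12$. An affine function with values in $\Y$ is constant or equals $\pm s_i$. So $\hat f(A)\ne0$ for some $A$ with $|A|\ge2$, and $\Sigma_1(f)>4(\mu^\kappa-\mu)$. The last expression equals $65/64$ and $1$ at the endpoints of the range. Hence $\Sigma_1(f)>1$.

Suppose that $2^{-11/2}\le\mu\le\frac1{16}$. Then $\Sigma_1(f)\ge4(1.6\mu^\kappa-3\mu)$. The endpoint values are $1.05\ldots$ and $1.275$, so again $\Sigma_1(f)>1$.

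Suppose that $\mu\le2^{-11/2}$. Then $\mu^{\kappa-1}\ge(3/2)^{11/2}>9$, and
\[
\lim_{v\to\infty}\frac{\Sigma_v(f)}v=\sum_{A\ne\emptyset}(g_{|A|}-b_{|A|}-e_{|A|})\hat f(A)^2\ge\tfrac43(\mu^\kappa-9\mu)>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\HH$ be a cube. If $h(x)=\pm h(x_i)$ on $\HH$, replace each example $(x,y)$ by $(x_i,\pm y)$. If $h(x)$ is constant on $\HH$, replace it by $x_1$ with a fair random label. This changes the errors of all $h\in\HH$ by the same constant, and the new distribution is concentrated on the shattered set. So $R_m(\HH)\le B(m,d)$, and \eqref{eq:KP} gives (i).

Now let $\HH$ not be a cube. Identify any shattered set of size $d$ with $[d]$, and let $0$ be a point that violates the definition of a cube. The restriction $\HH'$ of $\HH$ to $\{0,\dots,d\}$ has VC dimension $d$. Either $|\HH'|>2^d$, or $\HH'=\HH_f$ with $f$ as in Proposition~\ref{prop:bool}. By Propositions~\ref{prop:large}, \ref{prop:var} and \ref{prop:bool} and Theorem~A, $\liminf_mR_m(\HH')/B(m,d)>1$. For a given $d$ there are only finitely many possible $\HH'$, and $R_m(\HH)\ge R_m(\HH')$. This gives (ii).
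\end{proof}

We turn to Theorem~\ref{th:imp}. We shall show that no prior gains from the point $0$: a prior that makes this point costly must let the learner improve on majority voting at the other points.

Now $\theta$ and $V$ range over the compact set $\Theta:=[-\infty,\infty]^{d+1}$, with $0\cdot\infty:=0$. A \emph{rule} is a measurable map $\psi\colon\Theta\to[0,1]^{d+1}$ for which there is a finite $K>0$ such that $\psi_x(V)=\ii{V_x>0}$ whenever $|V_x|\ge K$. We read $\psi_x$ as the probability of assigning the label $1$ to $x$. For fixed $\theta$, and for $w$ in $\mathcal W:=\{w\in[0,\infty)^{d+1}:\sum_{x=0}^dw_x^2=d\}$, put
\begin{gather}
\ell_x(\psi,\theta):=\E\big[\theta_x^+(1-\psi_x(V))+\theta_x^-\psi_x(V)\big],\qquad
\app(w,\theta):=d\wedge\min_{h\in\HH_\AND}\sum_{x=0}^dw_x(h(x)\theta_x)^-,\notag\\
\GG(\psi;w,\theta):=\sum_{x=0}^dw_x\ell_x(\psi,\theta)-\app(w,\theta).\label{eq:GG}
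\end{gather}
Thus $\app$ is the rescaled approximation error of the class, truncated at $d$. The following reduction is proved in Appendix~\ref{app:gauss}.

\begin{lemma}\label{lem:upper}
Suppose that, for every $w\in\mathcal W$ and every random $\theta\in\Theta$,
\begin{equation}\label{eq:goal}
\inf_\psi\E\,\GG(\psi;w,\theta)\le c_\infty d.
\end{equation}
Then $\limsup_m\sqrt m\,\Rimp_m(\HH_\AND)\le c_\infty\sqrt d$.
\end{lemma}

For the rest of this section, $C$, $c$ and $c'$ denote positive universal constants. Fix a random $\theta\in\Theta$. For $i\in[d]$, put
\[
\si_i:=\sgn\theta_i,\qquad \nu_i:=1\wedge\big||\theta_i|-z\big|,\qquad \delta_i:=c_\infty-\inf_\psi\E\ell_i(\psi,\theta)\in[0,c_\infty].
\]
Let $\zeta(y):=\sgn(y)\ii{|y|>z/2}$ and $\zeta_i:=\zeta(z\si_i+Z_i)$. Given $\theta$, the variable $\zeta_i$ equals $\si_i$ and $-\si_i$ with the respective probabilities
\[
\alpha:=\Phi(z/2)\approx0.6465,\qquad \alpha':=\Psi(3z/2)\approx0.1297.
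\]
Let $q$ be the law on $\{-1,0,1\}$ with $q(1)=q(-1)=(\alpha+\alpha')/2$. We need four numerical facts:
\begin{equation}\label{eq:alpha}
\frac{q(1)}\alpha<0.61,\quad \frac1\alpha<1.55,\quad \frac12\Big(1+\frac1{\alpha-\alpha'}\Big)<1.5,\quad \frac14\Big(1+\frac{\alpha+\alpha'}{(\alpha-\alpha')^2}\Big)<0.98.
\end{equation}
For $J\subseteq[d]$, let $P_J$ be the law of $(V_0,(\zeta_i)_{i\in J})$, and let $Q_J$ be the product of the law of $V_0$ and $q^{\otimes J}$. Write $\hel^2(P,Q):=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\hel$ is a metric, and that $\hel^2$ is jointly convex and subadditive over products.

\begin{lemma}\label{lem:stab}
One has $\E\nu_i^2\le C\delta_i$ and $\hel^2(P_J,Q_J)\le C|J|\sum_{i\in J}\delta_i$.
\end{lemma}

\begin{proof}
For $|y|\le1$, the loss of the decision $\sgn(V_i+y)$ at a given $\theta$ satisfies
\[
|\theta_i|\Psi(|\theta_i|+\si_iy)\le c_\infty-c\nu_i^2-z\varphi(z)\si_iy+Cy^2.
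\]
Indeed, its value at $y=0$ is at most $c_\infty-2c\nu_i^2$, because the maximum at $z$ is unique and nondegenerate and the loss vanishes at infinity. Its derivative at $y=0$ is $-z\varphi(z)\si_i+O(\nu_i)$, and its second derivative is bounded. The term $O(\nu_i|y|)$ is at most $c\nu_i^2+Cy^2$.

Let $V_{-i}$ consist of all $V_x$ with $x\ne i$, including $V_0$. Take $y=c'\E(\si_i\mid V_{-i})$ with $c'$ small. Since $Z_i$ is independent of $(\theta,V_{-i})$, we obtain
\begin{equation}\label{eq:stab}
\E\nu_i^2+\E\big[\E(\si_i\mid V_{-i})^2\big]\le C\delta_i.
\end{equation}

Let $\tilde P_J$ be the law of $(V_0,(\zeta(V_i))_{i\in J})$. Given $\theta$, the probabilities of the three values of $\zeta(V_i)$ differ from those of $\zeta_i$ by at most $C\nu_i$, and the latter are bounded away from $0$. Hence $\hel^2(P_J,\tilde P_J)\le C\sum_{i\in J}\E\nu_i^2$.

Next, the conditional probabilities of the values of $\zeta(V_i)$ given $V_{-i}$ differ from $q$ by at most $C\E(\nu_i\mid V_{-i})+C|\E(\si_i\mid V_{-i})|$. By \eqref{eq:stab} and convexity, the conditional law of $\zeta(V_i)$ given any function of $V_{-i}$ is at mean squared Hellinger distance at most $C\delta_i$ from $q$. Replace the coordinates $\zeta(V_i)$ of $\tilde P_J$, one at a time, by independent variables with law $q$. The triangle inequality gives $\hel(\tilde P_J,Q_J)\le C\sum_{i\in J}\sqrt{\delta_i}$, and the lemma follows by the Cauchy--Schwarz inequality.
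\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:imp}]
First let $f(s)=s_1\cdots s_d$. In Lemma~\ref{lem:lower}, take $t=1$ and let $\theta/z$ be uniform on $\HH_f$. If $\E_0$ refers to $\theta/z$ being uniform on all labelings, then
\[
\E|\E(\theta_x\mid V)|=z\,\E_0\Big|M_x+\prod_{y\ne x}M_y\Big|\le z(\rho+\rho^d).
\]
So $\BB^{\mathsf{imp}}\ge(d+1)(2c_\infty-z\rho^d)$. This exceeds $c_\infty(2d+1)$ for $d\ge6$, since then $(d+1)z\rho^d<0.15$.

For $\HH_\AND$, the strict inequality follows from Theorem~\ref{th:main}, and $\Rimp_m\ge B(m,d)$. It remains to prove \eqref{eq:goal} for all large $d$. Put $t:=w_0$, $\xi:=\theta_0$, and
\[
\Delta_i:=w_i\delta_i+\tfrac12c_\infty(w_i-1)^2,\qquad \Delta:=\sum_{i=1}^d\Delta_i.
\]
Call $i\in[d]$ \emph{weak} if $w_i|\theta_i|<z/4$. If $w_i<\frac12$, then $\Delta_i\ge c_\infty/8$. If $w_i\ge\frac12$, then a weak $i$ has $\nu_i\ge z/2$. In both cases, by Lemma~\ref{lem:stab},
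\begin{equation}\label{eq:weak}
\delta_i\le C\Delta_i,\qquad \P(i\text{ is weak})\le C\Delta_i.
\end{equation}
Since $w\in\mathcal W$, we have $\sum_{i=1}^dw_i(c_\infty-\delta_i)=c_\infty d-\frac12c_\infty t^2-\Delta$. The components of $\psi$ can be chosen separately. So it suffices to find $\psi_0$ such that
\begin{equation}\label{eq:Gamma}
\Gamma:=\E[t\ell_0-\app]\le\tfrac12c_\infty t^2+\Delta.
\end{equation}
If $t=0$ or $t\ge2$, then $\psi_0=\ii{V_0>0}$ works, because it has $\ell_0\le c_\infty$.

Let $0<t<2$. Let $\vp\in(0,0.01)$ be a small universal constant, and let $d$ be large in terms of $\vp$. Let $k_0$ be the least integer with $(5/8)^{k_0}\le\vp t$, and put $k:=k_0\wedge d$. Define $\tau$ by $\Psi(\tau)=2^{-k}$. Then
\begin{equation}\label{eq:t}
t\le2\vp^{-1}(5/8)^k,\qquad 2\le\tau\le\sqrt{2k}.
\end{equation}
Take $\psi_0=\ii{V_0>\tau}$. Its loss satisfies
\begin{equation}\label{eq:l0}
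\ell_0=\xi\Psi(\xi-\tau)\le\xi\wedge2\tau\quad(\xi\ge0),\qquad \ell_0=|\xi|\Psi(\tau+|\xi|)\le2^{-k}\quad(\xi<0).
\end{equation}

\emph{Case 1: $k<d$.} Let $\Omega$ be the event $\sum_{i=1}^dw_i\theta_i^-\le2t\tau$. Every $h\in\HH_\AND$ either has $h(0)=-1$ or is identically $1$. Also, $2t\tau\le d$ by \eqref{eq:t}. So, if $\xi\ge0$ and $\Omega$ fails, then $\app\ge t(\xi\wedge2\tau)\ge t\ell_0$. Hence
\begin{equation}\label{eq:case1}
\Gamma\le t2^{-k}+2t\tau\P(\Omega).
\end{equation}

For a set $J$ of size $k$, apply the inequality $P(\cdot)\le2Q(\cdot)+2\hel^2(P,Q)$ to the event that $\zeta_i=1$ for all $i\in J$. By Lemma~\ref{lem:stab} and \eqref{eq:weak},
\begin{equation}\label{eq:J}
\alpha^k\,\P(\si_i=1\text{ for all }i\in J)\le2q(1)^k+Ck\sum_{i\in J}\Delta_i.
\end{equation}
On $\Omega$, at most $8t\tau/z$ indices $i$ are non-weak and have $\si_i=-1$. An independent uniformly random $J$ of size $k$ misses all of them with probability at least $1-8t\tau k/(zd)$. By \eqref{eq:t}, this is at least $\frac12$ for large $d$. When $J$ misses them, either it contains a weak index or $\si_i=1$ throughout $J$. Averaging \eqref{eq:weak} and \eqref{eq:J} over $J$ and using \eqref{eq:alpha}, we get
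\[
\P(\Omega)\le C\big(0.61^k+k^2\,1.55^k\Delta/d\big).
\]
Now $0.61<5/8$ and $1.55<8/5$. Moreover, $(5/8)^k\le\vp t$ in the present case. So \eqref{eq:case1} and \eqref{eq:t} yield
\[
\Gamma\le Ct(5/8)^k+\frac{C\Delta}{\vp d}\le C\vp t^2+\frac{C\Delta}{\vp d}.
\]
Choosing first $\vp$ and then $d_0$ gives \eqref{eq:Gamma}.

\emph{Case 2: $k=d$.} Here $t$ may be arbitrarily small, and we need an exact cancellation. Put $\mu:=2^{-d}$, $I:=\ii{\si=\one}$, and
\[
\pi(\xi):=\Phi(\xi-\tau),\qquad \omega(\xi):=\exp\Big\{\frac\xi\tau-\frac{\xi^2}{2\tau^2}\Big\}=\sqrt e\,\exp\Big\{-\frac{(\xi-\tau)^2}{2\tau^2}\Big\}.
\]
Note that $|\xi\omega(\xi)|\le C\tau$. We claim that, for real $\xi$,
\begin{equation}\label{eq:sand}
\xi\big(I-\pi(\xi)\big)\le\xi\omega(\xi)(I-\mu).
\end{equation}
It suffices to check that $\pi-\mu\omega$ and $(1-\mu)\omega-(1-\pi)$ are both nonnegative for $\xi\ge0$ and nonpositive for $\xi\le0$. We have $\omega^{\tau^2}=\varphi(\xi-\tau)/\varphi(-\tau)$, and $\Phi/\varphi$ is increasing. So $\pi-\mu\omega^{\tau^2}$ has the sign of $\xi$. For $\xi\le0$, both assertions now follow from $\omega\le1$ and $\pi\le\mu$. For $0\le\xi\le\tau$, they follow from $\omega\ge1$ and $\pi\ge\mu$. For $\xi\ge\tau$, the function $\pi-\mu\omega$ increases, and $1-\pi\le\frac12e^{-(\xi-\tau)^2/2}\le\frac12\omega$. This proves \eqref{eq:sand}.

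If no index is weak, then
\begin{equation}\label{eq:point}
t\ell_0-\app\le t\xi\omega(\xi)(I-\mu).
\end{equation}
This is trivial for $\xi\in\{0,\pm\infty\}$, so consider the other values. If $\AND(\si)=\sgn\xi$, then $\ell_0=\xi(I-\pi)$ and \eqref{eq:sand} applies. Otherwise $\ell_0-|\xi|=\xi(I-\pi)$ and $\app\ge t|\xi|\wedge(z/4)$. If $t|\xi|\le z/4$, we use \eqref{eq:sand} again. If $t|\xi|>z/4$, the left side of \eqref{eq:point} is at most $2t\tau-z/4$ and the right side is at least $-Ct\tau$. This suffices for large $d$, by \eqref{eq:t}.

By \eqref{eq:point}, \eqref{eq:l0} and \eqref{eq:weak},
\begin{equation}\label{eq:case2}
\Gamma\le t\,\E[\xi\omega(\xi)(I-\mu)]+Ct\tau\Delta.
\end{equation}
We express this expectation through $P_{[d]}$. Let
\[
\omega_0(y):=\frac{\sqrt e\,\tau}{\sqrt{\tau^2-1}}\exp\Big\{-\frac{(y-\tau)^2}{2(\tau^2-1)}\Big\},\qquad \chi(y):=y\omega_0(y)-\omega_0'(y),\qquad \chi(\pm\infty):=0.
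\]
Then $|\chi|\le C\tau$ and $\E(\omega_0(V_0)\mid\theta)=\omega(\xi)$. Gaussian integration by parts gives $\E(\chi(V_0)\mid\theta)=\xi\omega(\xi)$. Put
\[
T:=\chi(V_0)\Big[\prod_{i=1}^d\frac12\Big(1+\frac{\zeta_i}{\alpha-\alpha'}\Big)-\mu\Big].
\]
Given $\theta$, the variables $V_0,\zeta_1,\dots,\zeta_d$ are independent, and the product has mean $I$. So the mean of $T$ under $P:=P_{[d]}$ is the expectation in \eqref{eq:case2}. Its mean under $Q:=Q_{[d]}$ is $0$. By \eqref{eq:alpha},
\[
\|T\|_{L^2(Q)}\le C\tau\,0.99^d,\qquad \sup|T|\le C\tau\,1.5^d.
\]
Since $dP-dQ=2\sqrt{dQ}\,(\sqrt{dP}-\sqrt{dQ})+(\sqrt{dP}-\sqrt{dQ})^2$,
\[
\int T\,dP\le2\hel(P,Q)\|T\|_{L^2(Q)}+\hel^2(P,Q)\sup|T|.
\]
Lemma~\ref{lem:stab} and \eqref{eq:weak} give $\hel^2(P,Q)\le Cd\Delta$. With \eqref{eq:t} and \eqref{eq:case2}, this yields
\[
\Gamma\le Cd\,0.99^d\,t\sqrt\Delta+C\vp^{-1}d^{3/2}(15/16)^d\Delta.
\]
Both coefficients tend to $0$ as $d\to\infty$. So \eqref{eq:Gamma} holds for all large $d$, uniformly in $w$ and in the prior. Lemma~\ref{lem:upper} completes the proof.
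\end{proof}

\appendix

\section{Inequalities for the coefficients of the second variation}\label{app:num}

\begin{lemma}\label{lem:num}
The inequalities \eqref{eq:three} hold for all $k\ge1$, and the first is strict for $k\ge2$.
\end{lemma}

\begin{proof}
The equation $\Psi(z)=z\varphi(z)$ gives $z=0.751791\dots$ and $\rho=0.547823\dots$. The equal mixture of $N(z,1)$ and $N(-z,1)$ has density $e^{-z^2/2}\varphi(y)\cosh(zy)$, so
\[
1-r=e^{-z^2/2}\int_{\mathbb R}\frac{\varphi(y)}{\cosh(zy)}\,dy.
\]
We use the following error bound \cite[Theorem~5.1]{TW}. Suppose that a function is analytic and tends uniformly to $0$ at infinity in the strip $|\operatorname{Im}y|<1$, and that its $L^1$ norm on each horizontal line there is at most $K$. Then the trapezoidal rule with step $\frac12$ has error at most $2K/(e^{4\pi}-1)$. For our integrand one may take $K=\sqrt e/\cos z<2.3$, so the error is below $2\cdot10^{-5}$. The trapezoidal sum is $0.81981$ to five decimals. Hence $|r-0.38201|<3\cdot10^{-5}$.

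For $k=1$ we have $F_1(1)=1$ and $g_1-b_1-e_1=0$. For $2\le k\le5$, substitution into \eqref{eq:gbe} gives the following bounds, which imply the claim.
\[
\begin{array}{c|ccc|cc}
k& g_k\ge& b_k\le& e_k\le& F_k(1)=2g_k-b_k-e_k/2\ge& g_k-b_k-e_k\ge\\ \hline
2&3.13&1.67&2.26&3.46&-0.80\\
3&7.79&3.09&4.96&10.0&-0.26\\
4&18.1&6.3&7.9&25.9&3.9\\
5&41.4&12.2&10.9&65.1&18.3
\end{array}
\]

Let $k\ge6$ and $n=k-1$. We have $g_6>94$ and $g_{k+1}/g_k\ge6/(7r)>2$. Hence $g_k\ge1.46\cdot2^k$. Next, $2\le\rho_k\le2.212$, $\rho/r<1.435$ and $4n\lambda>2k$. Hence
\[
b_k\le2\rho_k(\rho/r)^n/z^2\le7.83\cdot1.435^n\le0.75\cdot2^k.
\]
Finally, $r<\rho$, and the positive numbers $2(\rho+\lambda\rho-1)$ and $z^2(1-\lambda)$ have sum less than $0.15$. So $j_k\le1+0.15n\rho^{n-1}\le1.07$, and $e_k\le3.36k\le0.32\cdot2^k$. Therefore $F_k(1)\ge2\cdot2^k$ and $g_k-b_k-e_k\ge0.39\cdot2^k$.
\end{proof}

\section{Passage between samples and Gaussian observations}\label{app:gauss}

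As in \cite{KP}, write $D\{(x,y)\}=p_x(1+y\beta_x)/2$. Then $\err(h,D)=\frac12-\frac12\sum_xp_x\beta_xh(x)$.

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Take $p_0=t^2/(d+t^2)$, $p_i=1/(d+t^2)$ and $\beta_x=\theta_x/\sqrt{mp_x}$. For large $m$ this defines a distribution $D_\theta$, with
\[
\err(h,D_\theta)=\frac12-\frac{u(h)}{2\sqrt{m(d+t^2)}}.
\]
Let $\vartheta$ range over the values of $\theta$, and write $u_\vartheta$ for the corresponding $u$. Let $L_{m,\vartheta}$ be the likelihood ratio of the sample under $D_\vartheta$ with respect to $D_0$. The largest expected value of $u(\hat h)$ over proper learners equals
\[
\E_{D_0}\max_{h\in\HH}\sum_\vartheta\P(\theta=\vartheta)L_{m,\vartheta}\,u_\vartheta(h).
\]
By Taylor's formula and the central limit theorem, the $L_{m,\vartheta}$ converge jointly in law under $D_0$ to $\exp\{\sum_x\vartheta_xZ_x-|\vartheta|^2/2\}$. Their second moments $(1+|\vartheta|^2/m)^m$ are bounded. So the last display converges to the second term in \eqref{eq:BB}. The minimax risk is at least the Bayes risk, whence
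\[
\liminf_m\sqrt m\,R_m(\HH)\ge\frac{\BB}{2\sqrt{d+t^2}}.
\]
It remains to use $2d+t^2\ge2\sqrt{d(d+t^2)}$. The improper case is the same.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Fix $\epsilon>0$. We first construct a rule that is continuous in both $w$ and $V$.

The integrand defining $\ell_x$ is at most $K+|Z_x|$. So $\ell_x(\psi,\cdot)$ is continuous on $\Theta$ whenever $\psi$ is continuous. Since $\app$ is lower semicontinuous, $\GG(\psi;\cdot,\cdot)$ is then bounded and upper semicontinuous. For a given prior, any rule is an almost sure limit of continuous rules with cutoff $K+1$. By dominated convergence, \eqref{eq:goal} remains true with continuous rules only.

We use Kneser's minimax theorem \cite{Kne,Sion}: for a real function that is affine in each of two variables ranging over convex sets, the supremum and the infimum may be interchanged if the maximizing variable ranges over a compact set and the function is upper semicontinuous in it. Apply it to priors on $\Theta$, with the weak topology, and continuous rules. For each $w$ it gives a continuous rule $\psi^w$ with
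\[
\sup_\theta\GG(\psi^w;w,\theta)<c_\infty d+\epsilon.
\]
By semicontinuity and compactness, the same rule satisfies this bound on a neighborhood of $w$. Take a finite subcover of $\mathcal W$ and a continuous partition of unity. Since $\GG$ is affine in $\psi$, we obtain a jointly continuous family of rules $\psi(w,\cdot)$, with a common cutoff $K$, such that
\begin{equation}\label{eq:unif}
\GG(\psi(w,\cdot);w,\theta)\le c_\infty d+\epsilon\qquad\text{for all }w\in\mathcal W,\ \theta\in\Theta.
\end{equation}

Now consider samples. The learner first replaces each example, independently with probability $m^{-1/2}$, by a uniformly random element of $\X\times\Y$. This multiplies all excess risks by $1-m^{-1/2}$. We may therefore assume that $mp_x\ge\sqrt m/(d+1)$ for all $x$. Let $N_x$ be the number of examples at $x$, and $T_x$ the sum of their labels. Put $\hat w_x:=\sqrt{dN_x/m}$ and $\hat V_x:=T_x/\sqrt{N_x\vee1}$. The learner $L$ labels $x$ by $1$ with probability $\psi_x(\hat w,\hat V)$. With $w_x:=\sqrt{dp_x}$ and $\theta_x:=\sqrt{mp_x}\,\beta_x$,
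\begin{equation}\label{eq:fin}
\sqrt{md}\;\RR_m(L,D)\le\sum_xw_x|\theta_x|\,\P\big(\hat h(x)\ne\sgn\theta_x\big)-\app(w,\theta).
\end{equation}

Take any sequence of such distributions with $m\to\infty$, and pass to a subsequence along which $(w,\theta)\to(w^*,\theta^*)\in\mathcal W\times\Theta$. Then $\hat w\to w^*$ and $N_x/(mp_x)\to1$ in probability. The variable $T_x/\sqrt{mp_x}$ has mean $\theta_x$ and variance at most $1$. For the indices with finite $\theta_x^*$ we have $\beta_x\to0$, so the covariance matrix of these variables tends to the identity, and Lindeberg's theorem applies. Hence $\hat V$ converges in law in $\Theta$ to $(\theta^*_x+Z_x)_x$.

It follows that, if $\theta_x^*$ is finite, the $x$th summand in \eqref{eq:fin} tends to $w_x^*\ell_x(\psi(w^*,\cdot),\theta^*)$. If $\theta_x^*=+\infty$, an error at $x$ requires $N_x>4mp_x$ or $T_x<2K\sqrt{mp_x}$. By Chebyshev's inequality and $\theta_x^2\le mp_x$, this has probability $O(\theta_x^{-2})$, so the summand tends to $0$. The case $\theta_x^*=-\infty$ is symmetric. By the lower semicontinuity of $\app$ and \eqref{eq:unif}, the upper limit of \eqref{eq:fin} is at most $c_\infty d+\epsilon$. Since $\epsilon$ was arbitrary, the lemma follows.
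\end{proof}

\end{document}
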